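\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{A single token swap yields robust softmax embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax head of small embedding dimension cannot spread probability evenly over arbitrary sets of tokens. Zucchet, Lee and Linderman quantified this limitation. All uniform distributions on $k$ out of $d$ tokens are exactly representable if and only if the dimension is at least $2k$, and Gaussian output weights represent them robustly in dimension $O(k\log(\eu d/k))$. Their proof passes through polytope theory, restricted isometries, the null-space property and convex duality. In this work, we give a self-contained proof that needs none of these. The robust embedding of a support is the shortest vector in an explicit finite list. A chi-square bound shows that no vector in the list is very short, and swapping one token shows that the shortest has the required margin. We recover both statements in full, with explicit constants, and add short proofs of the three capacity theorems of the same paper.
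\end{abstract}

\section{Introduction}

A language model produces its next-token distribution from an embedding that has far fewer coordinates than there are tokens. This restricts the distributions it can express~\citep{yang}, especially those with several modes~\citep{chang}, although even a random output layer has considerable control over the most likely tokens~\citep{basri}. \citet{zucchet} measure the restriction as a function of the number $k$ of valid continuations, as part of what they call the curse of ambiguity.

Their main theorem determines the embedding dimension that such distributions require. It has an exact part and a robust part (Theorems~7 and~8 of~\citep{zucchet}). Most of the work lies in the robust part, where one random weight matrix must serve all $\binom dk$ supports at once. We show that this part follows from one observation:
\begin{center}
\textit{Among finitely many Gaussian candidates, the shortest one is a good embedding.}
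\end{center}
We make three contributions:
\begin{itemize}
\item[--] We prove the robust part from two chi-square tail bounds, a union bound and the expansion of a square (Section~\ref{sec:embedding}, Appendix~\ref{app:robust}).
\item[--] We prove the exact part in two paragraphs, by removing the polytopes from the classical argument (Appendix~\ref{app:exact}).
\item[--] We give short proofs of the capacity bounds, Theorems~1, 3 and~5 of~\citep{zucchet}, so that every theorem of that paper is covered (Section~\ref{sec:capacity}, Appendix~\ref{app:capacity}).
\end{itemize}

\section{Uniform next-token distributions as tied logits}
\label{sec:setup}

\paragraph{The linear head.} We keep the notation of~\citep{zucchet}. The vocabulary is $[d]$, and the head is a matrix $W\in\R^{d\times h}$ with rows $w_j$. At inverse temperature $\beta>0$, it maps an embedding $e\in\R^h$ to $\softmax(\beta We)$. A \emph{support} is a set $S\subseteq[d]$ of size $k$, with $1\le k<d$, and $p_S$ is the uniform distribution on $S$. Logarithms are natural, $\eu$ is Euler's number, and $\|\cdot\|$ is the Euclidean norm.

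\paragraph{Exact and robust representation.} The head \emph{represents} a family of distributions $p_S$ if there are weights $W$ and embeddings $e_S$, independent of $\beta$, with $\softmax(\beta We_S)\to p_S$ as $\beta\to\infty$ for each member of the family. An \emph{$(\varepsilon,\tau)$-robust representation} consists of weights with $\|w_j\|\le1$, one finite $\beta$, and unit vectors $e_S$ such that
\begin{equation}\label{eq:robust}
\KL\bigl(p_S\,\|\,\softmax(\beta W(e_S+\xi))\bigr)\le\varepsilon
\quad\text{for all supports $S$ and all }\|\xi\|\le\tau .
\end{equation}

\paragraph{Why a margin is not enough.} To remove the mass outside $S$ we have to take $\beta$ large, and this magnifies any difference between the logits inside $S$. We therefore look for embeddings whose logits are \emph{tied} on $S$ and lower by a \emph{margin} elsewhere. The ties distinguish this problem from top-$k$ retrieval~\citep{weller,wang,bangachev}, where only the margin matters.

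\section{Short routes to the architectural bounds}

\subsection{Embedding dimension: the shortest candidate separates the support}
\label{sec:embedding}

The known routes to tied logits with a margin go through compressed sensing. \citet{zucchet} invoke the restricted isometry property of Gaussian matrices, pass to the robust null-space property~\citep{foucart}, and dualize a regularized minimax program. One can instead reach null-space properties through Gordon's theorem~\citep{bandeira}, or build a certificate iteratively from restricted isometries~\citep{candes}. Each route first establishes an inequality over a continuum of vectors. We only bound the lengths of finitely many Gaussian vectors.

\paragraph{A finite list of candidates.} Let $g_1,\dots,g_d$ be the Gaussian weights before normalization. Write $\bar g_A$ for their average over a set or multiset $A$ of tokens, and $P_S$ for the orthogonal projection onto the space of embeddings that tie the logits on $S$. For each multiset $M$ of $64k$ tokens outside $S$, we form
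\begin{equation}\label{eq:candidate}
\textbf{Candidate}\qquad x_{S,M}:=P_S(\bar g_S-\bar g_M).
\end{equation}
The mean of a Gaussian sample is independent of its pairwise differences, so $\bar g_S-\bar g_M$ is independent of $P_S$. The squared length of a candidate is thus a scaled chi-square variable, and it falls below $1/(4k)$ with probability at most $\eu^{-h/4}$. There are only $(\eu d/k)^{O(k)}$ candidates, which is where the dimension $k\log(\eu d/k)$ comes from.

\paragraph{One swap gives the margin.} Take the shortest candidate $x$ for $S$. The average logit on $M$ lies exactly $\|x\|^2$ below the common logit on $S$. If a token outside $S$ had a logit much above that average, swapping it into $M$ would shorten $x$. Every token outside $S$ therefore lies well below $S$.

\paragraph{Where these ideas come from.} The closest argument is due to \citet{bangachev}. They combine Maurey's approximation lemma~\citep{pisier}, the Johnson--Lindenstrauss lemma and a convex-hull criterion to obtain a retrieval margin of order $1/\sqrt k$ in dimension $O(k\log d)$, without ties. Controlling only averages of $O(k)$ vectors is the idea we share with them. Maurey's method was used earlier in~\citep{oliveira,lecue} to extend lower bounds from sparse vectors, given only an upper bound on column norms. Our swap inequality is a variant of the calculation behind the perceptron bound~\citep{novikoff} and coresets for polytope distance~\citep{clarkson,gartner}. We add two things. The projection $P_S$ gives exact ties while preserving the chi-square law, and the shortest candidate serves directly as the embedding, with no approximation or separation step.

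\paragraph{The exact threshold.} Without perturbations, the condition is $h\ge2k$. Sufficiency comes from the squared polynomial of the cyclic polytope~\citep{gale}, and necessity from the linear dependence behind Radon's theorem~\citep{radon}. \citet{wang} use the same two ideas for retrieval of all sets of size at most $k$. We apply them directly to the logits, for supports of size exactly $k$.

\subsection{Model capacity: one moment bound and one count suffice}
\label{sec:capacity}

For random embeddings, the head stores $hd/k$ supports up to logarithmic factors when $k\le d/2$~\citep{zucchet}; see~\citep{nichani,barnfield} for $k=1$. The lower bounds in~\citep{zucchet} control the noise of a Hebbian model in two stages, first its conditional variance and then its tail. Averaging over supports and embeddings together reduces this to one Chernoff bound. The upper bound in~\citep{zucchet} cites Warren's count of sign patterns~\citep{warren}. We use the support-vector form of sample compression~\citep{littlestone} instead: the shortest weight matrix that fits the data is determined by $hd$ equations.

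\section{Discussion}

\paragraph{In what sense is the proof simpler?} For the robust part, the only facts we import are the independence of uncorrelated jointly Gaussian vectors, the chi-square moment generating function, and $\binom nr\le(\eu n/r)^r$. The proof has no net, singular value estimate, Gaussian comparison inequality or duality theorem. It also does without Maurey's lemma. For the exact part the gain is small and we claim no new idea. We only remove the reduction to polytopes and the citations from an argument that was already short.

\paragraph{What is not improved.} Our constants are not optimized, and the rates are those of~\citep{zucchet}. The order $k\log(d/k)$ is known to be necessary for a margin of order $1/\sqrt k$ when $d\ge3k$~\citep{bangachev}. The independence behind Equation~\ref{eq:candidate} is specific to Gaussian weights, whereas restricted isometries also cover subgaussian ones.

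\appendix

\section{Proofs regarding embedding dimension}
\label{app:embedding}

The two statements below contain Theorems~7 and~8 of~\citep{zucchet}. Those theorems assume $d\ge2k+2$, the first also assumes $d\ge h+1$, and the second leaves its constants unspecified.

\begin{theorem}[Exact representation]\label{thm:exact}
Let $d\ge2k+1$. A head of dimension $h$ can represent every family of uniform distributions on supports of size $k$ if and only if $h\ge2k$.
\end{theorem}

For the second statement, we use the random weights of~\citep{zucchet}: the vectors $g_1,\dots,g_d$ are independent with law $\mathcal N(0,I_h/h)$, and $w_j:=g_j/\max_l\|g_l\|$.

\begin{theorem}[Robust representation]\label{thm:robust}
Let $d\ge2k$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:h}
h\ge264\,k\log(\eu d/k)+4\log(1/\delta).
\end{equation}
With probability at least $1-\delta$, the weights $W$ give an $(\varepsilon,\tau)$-robust representation for every $\varepsilon\in(0,1)$ and every
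\begin{equation}\label{eq:tau}
0\le\tau\le\frac{\sqrt\varepsilon}{96\sqrt k\,\log\bigl(d/(k\varepsilon)\bigr)}.
\end{equation}
\end{theorem}

\subsection{The exact threshold and proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
As $\beta\to\infty$, $\softmax(\beta v)$ tends to the uniform distribution on $\arg\max_jv_j$. The question is thus whether some $W$ realizes every support as $\arg\max_jw_j^\top e$ for some $e$.

($\Leftarrow$) Let $h\ge2k$ and $w_j=(j,j^2,\dots,j^h)$. Given $S$, expand $-\prod_{s\in S}(t-s)^2=q_0+q_1t+\dots+q_ht^h$ and put $e=(q_1,\dots,q_h)$. Then $w_j^\top e=-q_0-\prod_{s\in S}(j-s)^2$ is maximal exactly on $S$.

($\Rightarrow$) Let $h<2k$. Any $2k+1$ of the vectors $(w_j,1)\in\R^{h+1}$ are dependent, so some nonzero $\lambda\in\R^d$ with at most $2k+1$ nonzero entries satisfies $\sum_j\lambda_j=0$ and $\sum_j\lambda_jw_j=0$. Up to a change of sign, it has at most $k$ positive entries. Choose a support $S$ that contains the indices of all positive entries and omits the index of a negative one. If $w_j^\top e$ attained its maximum $b$ exactly on $S$, we would get the contradiction
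\[
0=\sum_j\lambda_j(b-w_j^\top e)=\sum_{j\notin S}\lambda_j(b-w_j^\top e)<0. \qedhere
\]
\end{proof}

\subsection{The shortest candidate and proof of Theorem~\ref{thm:robust}}
\label{app:robust}

The substance of the theorem is the following proposition. The lemma after it converts a margin into a KL bound. It uses the same Taylor estimate as Lemma~4 of~\citep{zucchet}, and we prove it in full below.

\begin{proposition}[Ties and margin]\label{prop:margin}
Under Equation~\ref{eq:h}, the following holds with probability at least $1-\delta$. For every support $S$ there is a unit vector $e_S$ such that $w_j^\top e_S$ is constant on $S$ and lower by at least $1/(8\sqrt k)$ at every $j\notin S$.
\end{proposition}

\begin{lemma}[Perturbed softmax]\label{lem:softmax}
Let $d\ge2k$, $\varepsilon\in(0,1)$ and $A:=\log(d/(k\varepsilon))$. Suppose that $v\in\R^d$ is constant on a support $S$ and lower by at least $\mu>0$ elsewhere. If $\|\eta\|_\infty\le\mu\sqrt\varepsilon/(12A)$ and $\beta=4A/\mu$, then $\KL(p_S\,\|\,\softmax(\beta(v+\eta)))\le\varepsilon$.
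\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
On the event of Proposition~\ref{prop:margin}, apply Lemma~\ref{lem:softmax} with $v=We_S$, $\mu=1/(8\sqrt k)$ and $\eta=W\xi$. Since $\|w_j\|\le1$, we have $\|\eta\|_\infty\le\tau\le\mu\sqrt\varepsilon/(12A)$ by Equation~\ref{eq:tau}. The value of $\beta$ does not depend on $S$, so Equation~\ref{eq:robust} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Put $m:=64k$. Let $P_S$ be the orthogonal projection onto $\{g_s-g_{s'}:s,s'\in S\}^\perp$. For each multiset $M$ of $m$ tokens outside $S$, let $x_{S,M}:=P_S(\bar g_S-\bar g_M)$, where averages count multiplicities. We first show that no candidate is short, and then examine the shortest one.

\step{Step 1: No candidate is short.} We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|g_j\|\le2\ \text{ for all }j,\qquad\|x_{S,M}\|^2\ge\frac1{4k}\ \text{ for all }(S,M).
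\end{equation}
Let $X_r$ be a chi-square variable with $r$ degrees of freedom, so that $\E\,\eu^{tX_r}=(1-2t)^{-r/2}$ for $t<1/2$. Markov's inequality with $t=1/4$ gives
\[
\Prob(\|g_j\|>2)=\Prob(X_h>4h)\le\eu^{-h}\,2^{h/2}\le\eu^{-h/4}.
\]
Now fix $(S,M)$ and write $\bar g_S-\bar g_M=\sum_j\alpha_jg_j$, where $\alpha_j=1/k$ on $S$. This vector has law $\mathcal N(0,\|\alpha\|^2I_h/h)$, with $\|\alpha\|^2\ge1/k$. Its covariance with $g_s-g_{s'}$, for $s,s'\in S$, is $(\alpha_s-\alpha_{s'})I_h/h=0$. By joint Gaussianity it is independent of the family of these differences, and hence of $P_S$. Given $P_S$, the squared length $\|x_{S,M}\|^2$ therefore has the law of $\|\alpha\|^2X_r/h$, where $r=\operatorname{rank}P_S\ge h-k\ge0.95h$. Markov's inequality with $t=-3/2$ gives
\[
\Prob\Bigl(\|x_{S,M}\|^2<\frac1{4k}\Bigr)\le\eu^{3h/8}\,2^{-0.95h}\le\eu^{-h/4}.
\]
There are $\binom dk\le(\eu d/k)^k$ supports. For each, the number of multisets is
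\[
\binom{d-k+m-1}{m}\le\Bigl(\eu\Bigl(1+\frac{d-k}{m}\Bigr)\Bigr)^m\le(\eu d/k)^m,
\]
because $m\ge k$. As $d\le\binom dk$, there are at most $2(\eu d/k)^{65k}\le(\eu d/k)^{66k}$ bad events in all. By Equation~\ref{eq:h}, their union has probability at most $(\eu d/k)^{66k}\eu^{-h/4}\le\delta$.

\step{Step 2: The shortest candidate separates.} Assume Equation~\ref{eq:event} and fix $S$. Let $x=x_{S,M}$ have minimal length over all $M$. Since $P_Sx=x$, the numbers $x^\top g_s$ with $s\in S$ have a common value $b$, and
\[
\|x\|^2=x^\top(\bar g_S-\bar g_M)=b-x^\top\bar g_M .
\]
Some $i\in M$ thus satisfies $x^\top g_i\le b-\|x\|^2$. Take any $j\notin S$ and replace one copy of $i$ in $M$ by $j$. The resulting candidate $x+P_S(g_i-g_j)/m$ is no shorter than $x$. Expanding its squared length and using $\|g_i-g_j\|\le4$, we get
\[
0\le\frac2m\,x^\top(g_i-g_j)+\frac{16}{m^2}.
\]
Since $8/m=1/(8k)\le\|x\|^2/2$, it follows that
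\[
x^\top g_j\le x^\top g_i+\frac8m\le b-\frac{\|x\|^2}{2}.
\]
Set $e_S:=x/\|x\|$ and divide by $\|x\|\max_l\|g_l\|\le2\|x\|$. The logits $w_j^\top e_S$ are tied on $S$, and the margin is at least $\|x\|/4\ge1/(8\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Let $u$ be the logit vector $\beta(v+\eta)$, shifted so that $\sum_{j\in S}u_j=0$. Since $\beta\|\eta\|_\infty\le\sqrt\varepsilon/3$, we have $|u_j|\le2\sqrt\varepsilon/3<1$ on $S$ and $u_j\le1-4A$ outside $S$. Using $\log y\le y-1$, and $\eu^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\KL\bigl(p_S\,\|\,\softmax(u)\bigr)=\log\Bigl(\frac1k\sum_{j=1}^d\eu^{u_j}\Bigr)
\le\frac{4\varepsilon}9+\frac dk\,\eu^{1-4A}
=\frac{4\varepsilon}9+\eu\,\varepsilon^4\Bigl(\frac kd\Bigr)^3\le\varepsilon. \qedhere
\]
\end{proof}

\section{Proofs regarding capacity}
\label{app:capacity}

This appendix is not needed for Theorems~\ref{thm:exact} and~\ref{thm:robust}. Here $e_1,\dots,e_n$ are uniform on the unit sphere of $\R^h$, the supports $S_1,\dots,S_n$ are uniformly random, and all of them are independent. As in~\citep{zucchet}, a matrix $W$ \emph{stores} the supports if $w_j^\top e_i>w_{j'}^\top e_i$ whenever $j\in S_i$ and $j'\notin S_i$. We fix $\delta\in(0,1)$ and write $\rho:=k/d$ and $L:=\log(hd/\delta)$.

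\subsection{Capacity of the Hebbian model}

The Hebbian weights are $W=\beta\sum_lz_le_l^\top$, with $z_l:=\mathbf 1_{S_l}-\rho\mathbf 1$. Their logits are $We_i=\beta(z_i+\Xi_i)$, where $\Xi_i:=\sum_{l\ne i}(e_l^\top e_i)\,z_l$ is the noise. The next statement gives Theorems~1 and~3 of~\citep{zucchet}.

\begin{theorem}[Capacity lower bounds]\label{thm:lower}
Each of the following conclusions holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $h\ge72L^2$ and $n\le h/(72\rho(1-\rho)L)$, then the Hebbian weights store the supports.
\item[(b)] Let $k\le d/2$, $\varepsilon\in(0,1)$, $A:=\log(d/(k\varepsilon))$ and $C:=2592$. If $h\ge CA^2L^2/\varepsilon$ and $n\le hd\varepsilon/(CkA^2L)$, then for $\beta=4A$ we have $\KL(p_{S_i}\,\|\,\softmax(We_i))\le\varepsilon$ for all $i$.
\end{itemize}
\end{theorem}

\begin{lemma}[Noise]\label{lem:noise}
Let $t>0$. If $n\le hd$, $h\ge18L^2/t^2$ and $n\rho(1-\rho)\le ht^2/(12L)$, then $\max_i\|\Xi_i\|_\infty<t$ with probability at least $1-\delta$.
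\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both sets of hypotheses imply $n\le hd$, because $\rho(1-\rho)\ge1/(2d)$, $L\ge\log2$, and in (b) also $A\ge\log2$. The vector $z_i$ is constant on $S_i$ and lower by $1$ elsewhere. For (a), apply Lemma~\ref{lem:noise} with $t=1/2$. For (b), apply it with $t=\sqrt\varepsilon/(12A)$, and then use Lemma~\ref{lem:softmax} with $v=z_i$, $\eta=\Xi_i$ and $\mu=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix $(i,j)$ and condition on $e_i$. Then $\Xi_{i,j}$ is a sum of $n-1$ independent copies of $zy$, where $y$ is one coordinate of a uniform unit vector and $z$ is independent of $y$, with $|z|\le1$ and $\E z^2=\rho(1-\rho)$. A variable $Z\sim\mathcal N(0,1/h)$ has the law of $Ry$, with $R$ independent of $y$ and $\E R^2=1$. Jensen's inequality therefore gives $\E(zy)^{2q}\le\rho(1-\rho)\,\E Z^{2q}$ for integers $q\ge1$, and the odd moments of $zy$ vanish.

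Take $\lambda:=6L/t$, so that $\lambda^2/(2h)\le1$. Summing the exponential series,
\[
\E\,\eu^{\lambda zy}\le1+\rho(1-\rho)\bigl(\eu^{\lambda^2/(2h)}-1\bigr)\le\exp\bigl(\rho(1-\rho)\lambda^2/h\bigr).
\]
By symmetry and Markov's inequality, $\Prob(|\Xi_{i,j}|\ge t)\le2\exp(-\lambda t+n\rho(1-\rho)\lambda^2/h)\le2\eu^{-3L}$. A union bound over $(i,j)$ finishes the proof, since $2nd\,\eu^{-3L}\le2\delta^3/(h^2d)\le\delta$.
\end{proof}

\subsection{Matching upper bound via the shortest weight matrix}

Our last statement gives Theorem~5 of~\citep{zucchet}.

\begin{theorem}[Capacity upper bound]\label{thm:upper}
If $n\log\binom dk\ge10\,hd\log(hd)+2\log(1/\delta)$, then with probability at least $1-\delta$ no matrix $W\in\R^{d\times h}$ stores the supports.
\end{theorem}

\begin{proof}
Condition on the embeddings, and put $p:=hd\ge2$ and $N:=n\log\binom dk\ge n/2$.

\step{Step 1: Finitely many matrices suffice.} If some matrix stores the supports, then a multiple of it satisfies
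\[
(w_j-w_{j'})^\top e_i\ge1\quad\text{for all }i\in[n],\ j\in S_i,\ j'\notin S_i .
\]
Let $W^\star$ be the solution of least Frobenius norm. It is also the least-norm solution of the equations given by its tight constraints, since otherwise a small step toward that solution would shorten it and remain feasible. At least one constraint is tight, as $W^\star\ne0$. A consistent linear system in $p$ unknowns is equivalent to at most $p$ of its equations. Allowing repetitions, $W^\star$ is thus determined by the embeddings and a list of $p$ triples $(i,j,j')$. It therefore belongs to a set of at most $(nd^2)^p$ matrices, and this set does not depend on the supports.

\step{Step 2: None of them is likely to fit.} A fixed matrix stores at most one of the $\eu^N$ equally likely tuples of supports. Moreover,
\[
nd^2\le2Np^2=\frac N{2p}\cdot4p^3\le\eu^{N/(2p)}p^5 .
\]
The probability that some matrix stores the supports is hence at most $(nd^2)^p\eu^{-N}\le\exp(5p\log p-N/2)\le\delta$.
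\end{proof}

\end{document}
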